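# Beyond the Lebesgue Constant: The Finite-Sample Cost of Misspecification in Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uniform error of ordinary least squares (OLS) in misspecified linear regression with random design. Maran and Szepesvári showed that OLS amplifies the misspecification error by the Lebesgue constant $\Lambda$, up to a remainder that is negligible once $n\gg\vartheta^2\sqrt d$, ignoring logarithms. Here $d$ is the number of features and $\vartheta$ is the largest norm of an orthonormalized feature vector. We determine what happens with fewer samples. On a finite domain $\mathcal X$, for all $n\gtrsim\vartheta^2\log|\mathcal X|$, the worst-case amplification is

$$\max_{m\ge0}\,(\vartheta^2/n)^m\min\{\Lambda^{m+1},\vartheta\},$$

with upper and lower bounds that match up to absolute constant factors in the value and in $n$. The Lebesgue constant therefore takes over at $n\asymp\vartheta^2(\log|\mathcal X|+\min\{\Lambda,\vartheta/\Lambda\})$. When $\vartheta^2\asymp d$, this replaces the exponent $3/2$ of $d$ by $1$ for polylogarithmic $\Lambda$, and by the optimal exponent $5/4$ in general. Below the threshold, features with a polylogarithmic Lebesgue constant can amplify the error by nearly $\sqrt d$.

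## 1 Introduction

Bandit and reinforcement learning algorithms often fit a linear model by least squares and then maximize the fit. They need predictions that are accurate at every input, even when the target is only approximately linear. With $d$ features and a well-chosen design, the uniform error is at most of order $\sqrt d$ times the misspecification error, and this factor cannot be avoided in general [Du et al., 2020, Lattimore et al., 2020].

Maran and Szepesvári [2025, 2026] replace $\sqrt d$ by the *Lebesgue constant* of the population projection, which is logarithmic for Fourier features and bounded for splines. Their finite-sample theorem, however, has a remainder in which $\sqrt d$ reappears. For a well-conditioned design, OLS is stable in $L^2$ after about $d\log d$ samples. At that sample size their bound is no better than $\sqrt d$, and it reaches the Lebesgue constant only after about $d^{3/2}$ samples.

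Our first contribution is an upper bound for arbitrary bounded features that removes this loss whenever the Lebesgue constant is small. We show that the remainder is essentially a bias, and that the bias obeys a recursion with gain of order $\Lambda\vartheta^2/n$. Small gain suffices for OLS to be as accurate as the population projection. The features need not be localized, and the empirical Lebesgue constant is never used.

Our second contribution is a matching lower bound. We place features on a tree so that the bias created at each level is amplified at the next. Together, the two results describe the whole passage from the generic amplification $\vartheta$ to the limiting amplification $\Lambda$. As an application, we show that Fourier and polynomial regression match the population projection with $\mathcal O(d\log d)$ and $\mathcal O(d^2\log d)$ uniformly drawn samples, respectively. Each saves a factor $\sqrt d$ over the earlier theorem.

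## 2 Problem Formulation

We observe independent, identically distributed pairs $(x_t,y_t)_{t\le n}$ in $\mathcal X\times\mathbb R$. The inputs have law $\mu$, and $\mathbb E[y_t\mid x_t]=f(x_t)$ for a bounded measurable function $f$.

**Assumption 1** (Sub-Gaussian noise). *For some $\sigma\ge0$, the noise $\xi_t=y_t-f(x_t)$ satisfies $\mathbb E[e^{a\xi_t}\mid x_t]\le e^{a^2\sigma^2/2}$ almost surely, for all $a\in\mathbb R$.*

Let $\mathcal F$ be a $d$-dimensional space of bounded measurable functions on which the $L^2(\mu)$ norm $\|\cdot\|_\mu$ is a norm. Write $\|g\|_\infty=\sup_x|g(x)|$. The misspecification error and the OLS estimate are

$$\mathcal E_\infty(f)=\inf_{g\in\mathcal F}\|f-g\|_\infty,\qquad \hat f_n\in\arg\min_{g\in\mathcal F}\sum_{t=1}^n(y_t-g(x_t))^2 .$$

Neither depends on the basis, so in the analysis we use a $\mu$-orthonormal feature map $\varphi:\mathcal X\to\mathbb R^d$. Unmarked norms are Euclidean or spectral. Define

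$$\Pi g=\varphi^\top\!\int\varphi g\,d\mu,\qquad \Lambda=\sup_{\|g\|_\infty\le1}\|\Pi g\|_\infty,\qquad \kappa(x)=\|\varphi(x)\|^2,\qquad \vartheta^2=\sup_x\kappa(x).$$

Thus $\Pi$ is the orthogonal projection onto $\mathcal F$ and $\Lambda$ is its Lebesgue constant. We have $\int\kappa\,d\mu=d\le\vartheta^2$. Cauchy–Schwarz gives $\vartheta=\sup_{0\ne g\in\mathcal F}\|g\|_\infty/\|g\|_\mu$ and $1\le\Lambda\le\vartheta$. We also write

$$\eta=\vartheta^2/n,\qquad \|g\|_\kappa^2=\int\kappa g^2d\mu,\qquad \zeta=f-\Pi f,\qquad Z=\|\zeta\|_\infty,\qquad \rho=\|\zeta\|_\kappa .$$

Since $\zeta=(I-\Pi)(f-g)$ for every $g\in\mathcal F$,

$$Z\le(1+\Lambda)\mathcal E_\infty(f),\qquad \rho\le\min\{\sqrt d\,Z,\ \vartheta\,\mathcal E_\infty(f)\}.\tag{1}$$

The letters $c$ and $C$ denote positive absolute constants. All proofs are in the appendices.

## 3 A sharper bound for OLS

Our benchmark is Theorem 2 of Maran and Szepesvári [2025], in the explicit form of their revision [2026]. Let $\mathcal X$ be finite, $\bar Z=(1+\Lambda)\mathcal E_\infty(f)$, $t=\log(8d|\mathcal X|/\delta)$ and $n\ge64\vartheta^2t$. They prove that, with probability at least $1-\delta$,

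$$\|\hat f_n-f\|_\infty\le\bar Z+C(\sigma+\bar Z)\sqrt{\eta t}+C\bar Z\sqrt d\,\eta t.\tag{2}$$

To improve the last term, we use a variant of $\Lambda$ that discounts inputs of low leverage.

**Definition 1** (Leverage-weighted Lebesgue constant). *Let*

$$\Lambda_*=\max\Big\{1,\ \vartheta^{-2}\sup_{\|g\|_\infty\le1}\|\Pi(\kappa g)\|_\infty\Big\}.$$

Since $\kappa\le\vartheta^2$, we have $\Lambda_*\le\Lambda$. One may therefore read $\Lambda$ for $\Lambda_*$ in the next two statements.

**Theorem 1.** *Let Assumption 1 hold, $\delta\in(0,1/3]$ and $n\ge2000\,\vartheta^2\log(d/\delta)$. Fix a finite nonempty set $\mathcal X_0\subseteq\mathcal X$, and put*

$$u=\log(8|\mathcal X_0|/\delta),\qquad B=\sum_{m\ge1}(4\eta)^m\min\{\Lambda_*^mZ,\ \rho\}.$$

*With probability at least $1-\delta$, the OLS estimate is unique and*

$$\max_{x\in\mathcal X_0}|\hat f_n(x)-\Pi f(x)|\le 2B+2\sigma\sqrt{\eta u}+28(Z+B)\big(\sqrt{\eta u}+\eta u\big).$$

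For finite $\mathcal X$ we take $\mathcal X_0=\mathcal X$. Continuous domains are treated in Section 5. By (1), we always have $B\le5\eta\rho\le5\sqrt d\,\eta Z$, so the theorem implies (2) up to constants. When $\eta\Lambda_*\le1/8$, the other branch of the minimum gives $B\le8\eta\Lambda_*Z\le Z$, and hence the following.

**Corollary 2.** *Let Assumption 1 hold, $\mathcal X$ be finite, $\delta\in(0,1/3]$ and $u=\log(8|\mathcal X|/\delta)$. If $n\ge\vartheta^2\max\{2000u,\,8\Lambda_*\}$, then with probability at least $1-\delta$,*

$$\|\hat f_n-f\|_\infty\le\big(1+60\sqrt{\eta u}+16\,\eta\Lambda_*\big)\|f-\Pi f\|_\infty+2\sigma\sqrt{\eta u}.$$

The factor $\sqrt d\,t$ in (2) has become $\Lambda_*$. In particular, if $\Lambda=\mathcal O(\log|\mathcal X|)$, the amplification is $\mathcal O(\Lambda)$ at a constant multiple of the sample size at which (2) first applies.

**Where the series comes from.** The residual of OLS at a training input is $1-h$ times the leave-one-out residual $r$, where $h\lesssim\eta$ is the leverage of that input. Averaging the normal equations then shows that the bias is essentially $-\Pi\,\mathbb E[hr]$. The residual $r$ contains the bias again, so this relation can be iterated. Each round costs a factor $\eta\Lambda_*$ in the uniform norm but only $\eta$ in a quadratic norm, which explains the minimum in $B$. The proof tracks both norms by clipping $r$ at an increasing sequence of levels.

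## 4 Worst-case amplification

The higher-order terms of $B$ are attained, even without noise.

**Theorem 3.** *There are absolute constants $c\le1\le C$ with the following property. Let $m\ge0$ and $q\ge2$ be integers, and let $\Theta\ge8q^{(m+1)/2}$. There is a noiseless problem with*

$$|\mathcal X|\le\Theta^2,\qquad q^{m+1}\le d\le2q^{m+1},\qquad \vartheta\le\Theta,\qquad \Lambda\le18\sqrt q,\qquad 0<\mathcal E_\infty(f)\le1,$$

*for which the following holds. Suppose that $n\ge C\Theta^2\log\Theta$ and, if $m\ge1$, that $n\le cq\Theta^2$. Then, with probability at least $9/10$, the OLS estimate is unique and*

$$\|\hat f_n-f\|_\infty\ge c\sqrt q\,\Big(\frac{c\sqrt q\,\Theta^2}{n}\Big)^m .$$

The coefficients in this problem sit on a $q$-ary tree. Two inputs couple each node to its children with opposite signs, and the two couplings cancel in the population. One of the inputs is rarer, so after sampling and inversion a mean coupling of order $\Theta^2/n$ survives. Aggregating $q$ siblings multiplies its effect by $\sqrt q$ at every level.

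### 4.1 The amplification profile and the critical sample size

For $1\le L\le\Theta$ and real $n\ge\Theta^2$, define

$$\mathcal A(L,\Theta,n)=\max_{m\ge0}\ (\Theta^2/n)^m\min\{L^{m+1},\Theta\},$$

where $m$ ranges over the integers. Theorems 1 and 3 combine into our main result.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for all $1\le L\le\Theta$.*

*(i) Consider any problem on a finite domain that satisfies Assumption 1, $\Lambda\le L$ and $\vartheta\le\Theta$. If $\delta\in(0,1/3]$ and $n\ge C\Theta^2\log(|\mathcal X|/\delta)$, then with probability at least $1-\delta$,*

$$\|\hat f_n-f\|_\infty\le C\,\mathcal A(L,\Theta,n/8)\,\mathcal E_\infty(f)+2\sigma\Theta\sqrt{\frac{\log(8|\mathcal X|/\delta)}{n}} .$$

*(ii) If $L\ge26$ and $n\ge C\Theta^2\log\Theta$, there is a noiseless problem with $|\mathcal X|\le\Theta^2$, $\Lambda\le L$, $\vartheta\le\Theta$ and $\mathcal E_\infty(f)>0$ on which, with probability at least $9/10$,*

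$$\|\hat f_n-f\|_\infty\ge C^{-1}\mathcal A(L,\Theta,Cn)\,\mathcal E_\infty(f).$$

**The critical sample size.** Let $n_*=\Theta^2\min\{L,\Theta/L\}$. For $n\ge n_*$ the term $m=0$ is largest, so $\mathcal A=L$. For every $n$, the term $m=1$ gives $\mathcal A\ge Ln_*/n$. Hence, beyond the logarithmic requirement, order $n_*$ samples are necessary and sufficient to guarantee amplification $\mathcal O(L)$.

We always have $n_*\le\Theta^{5/2}$, so $\mathcal O(d^{5/4}+d\log|\mathcal X|)$ samples suffice whenever $\vartheta^2=\mathcal O(d)$. Theorem 3 with $m=1$ and $\Theta=8q$ shows that the exponent $5/4$ cannot be lowered. Table 1 compares these guarantees with the earlier ones.

| Result | Sufficient $n$ | $\Lambda=\operatorname{polylog}d$ | $\Lambda\asymp d^{1/4}$ |
|---|---|---|---|
| Bound (2) | $\vartheta^2\sqrt d$ | $d^{3/2}$ | $d^{3/2}$ |
| Empirical Lebesgue constant [Maran and Szepesvári, 2026, Thm. 3, Prop. 9] | $\vartheta^4/\Lambda^2$ | $d^2$ | $d^{3/2}$ |
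| Theorem 4 | $\vartheta^2\min\{\Lambda,\vartheta/\Lambda\}$ | $d$ | $d^{5/4}$ |

Table 1: Sample sizes that guarantee amplification $\mathcal O(\Lambda)$, with logarithms omitted. The last two columns assume $\vartheta^2\asymp d$.

**Below the threshold.** Let $n=\Theta^2L^a$ with $a\in[0,1]$. The inequality $\min\{L^{m+1},\Theta\}\le L^{a(m+1)}\Theta^{1-a}$ gives

$$\mathcal A(L,\Theta,n)\le L^a\,\Theta^{1-a},$$

with equality when $\Theta$ is an integer power of $L$. In that case the profile interpolates geometrically between $\Theta$ and $L$.

**A small Lebesgue constant is not enough.** Fix an integer $k\ge2$. In Theorem 3, take $q=m^{2k}$, $\Theta^2=64q^{m+1}$ and $n=\lceil C\Theta^2\log\Theta\rceil$, and let $m\to\infty$. Then $\vartheta^2\asymp d$, $n\asymp d\log d$ and $\Lambda=\mathcal O(\log^kd)$. Yet the amplification is at least

$$m^{(k-1-o(1))m}=d^{\,1/2-1/(2k)-o(1)}.$$

So the last term of (2) cannot simply be deleted.

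## 5 Case study: Fourier and polynomial bases

The bias exploited in Theorem 3 disappears on sufficiently symmetric domains.

**Proposition 5.** *Suppose that every two points of $\mathcal X$ are exchanged by some measurable, $\mu$-preserving map $\tau$ with $g\circ\tau\in\mathcal F$ for all $g\in\mathcal F$. Then $\vartheta^2=d$, and Theorem 1 holds with $B$ replaced by $0$.*

Under the uniform measure, this covers real trigonometric polynomials on a torus with any finite symmetric set of frequencies, by taking $\tau(y)=x+z-y$. It also covers polynomials of bounded degree on a sphere or on the Boolean cube. No condition on $\Lambda$ is needed.

Polynomials on $[-1,1]$ lack this symmetry, and under the uniform measure they have $\Lambda\asymp\sqrt d$ [Maran and Szepesvári, 2026, Theorem 13]. Their leverage is large only near the endpoints, however, and we show that $\Lambda_*\le\sqrt{1+8\log d}$.

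**Corollary 6.** *Let Assumption 1 hold and let $\mu$ be uniform. Let $\mathcal F$ consist either of the trigonometric polynomials of degree at most $(d-1)/2$ on the circle, with $d$ odd, or of the algebraic polynomials of degree less than $d$ on $[-1,1]$. Then $\vartheta^2=d$ in the first case and $\vartheta^2=d^2$ in the second. If $\delta\in(0,1/3]$ and $n\ge C\vartheta^2\log(d/\delta)$, then with probability at least $1-\delta$,*

$$\|\hat f_n-\Pi f\|_\infty\le C\big(\sigma+\|f-\Pi f\|_\infty\big)\,\vartheta\sqrt{\frac{\log(d/\delta)}{n}} .$$

## 6 Related works

The closest work is that of Maran and Szepesvári [2025, 2026], whose setting we adopt. Their revision also studies deterministic changes of the design. Its Proposition 4 shows that relative perturbations smaller than $1/(2\Lambda)$ preserve the order of $\Lambda$, and its Theorem 5 shows that larger perturbations can destroy it. Our condition $\eta\Lambda\lesssim1$ is a statistical counterpart, but it does not follow from those results. Sampling perturbs the mass of an atom by a relative amount that is typically $\sqrt\eta$ or more, and a lower bound cannot choose the signs of these perturbations.

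In *econometrics*, de Jong [2002] bounds the uniform error of series estimators under the condition $\vartheta^2d/n\to0$. Belloni et al. [2015] use the population Lebesgue constant, with a linearization remainder that carries the same factor $\sqrt d$ as (2). For splines and wavelets, Huang [2003] and Chen and Christensen [2015] avoid this loss by using locality to bound the empirical Lebesgue constant. Corollary 2 requires only a bound on the population constant. Peng [2026] obtains uniform rates for several least-squares estimators through local perturbations.

In *approximation theory*, Cohen et al. [2013] establish $L^2$ accuracy at sample sizes of order $\vartheta^2$ up to a logarithm. Krieg et al. [2024] construct sampling projections of uniform norm $\mathcal O(\sqrt d)$.

In *randomized linear algebra and high-dimensional inference*, the first-order bias caused by leverage is well known [Dereziński et al., 2021, Chang et al., 2023, Niu et al., 2026]. We borrow from Dereziński et al. [2021] the idea of creating inversion bias through unequal sampling variances. Leave-one-out identities and martingale decompositions are standard in random matrix theory [Bai and Silverstein, 2010]. Splitting a function at a level is the classical device of real interpolation, and our elimination on a tree is Gaussian belief propagation. What we add is the recursion that controls the bias to all orders in the uniform norm, and the construction that attains it.

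## 7 Conclusion

We determined the worst-case amplification of OLS in terms of $\Lambda$, $\vartheta$ and $n$, and with it the sample size at which the Lebesgue constant becomes the right description.

The two sides of Theorem 4 differ by a constant factor in $n$. This is a constant factor in the error when $\log\Theta/\log L$ is bounded, but it can be more otherwise. Our guarantees hold for each fixed target, and our numerical constants are not optimized. The lower bound concerns OLS alone. We do not address the weighted ridge estimator of Maran and Szepesvári.

## A General tools

**Lemma 1** (Matrix Chernoff bound; Tropp, 2012). *Let $V$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, with $\mathbb EV=\nu I$ and $\nu>0$. For $0\le a\le\nu$,*

$$\mathbb P(\lambda_{\min}(V)\le a)\le d\exp\Big(-\frac{(\nu-a)^2}{2\nu R}\Big).$$

**Lemma 2** (Freedman, 1975). *Let $M$ be a sum of real martingale differences bounded by $b$ in absolute value, whose conditional variances sum to at most $v$ almost surely. For $u>0$,*

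$$\mathbb P\big(|M|>\sqrt{2vu}+\tfrac23bu\big)\le2e^{-u}.$$

We write $[X]_p=(\mathbb E\|X\|^p)^{1/p}$ for a random scalar or vector $X$. We repeatedly use

$$\|\varphi^\top v\|_\infty\le\vartheta\|v\|,\qquad \|\varphi^\top v\|_\kappa\le\vartheta\|v\|,\qquad \Big\|\int\varphi g\,d\mu\Big\|\le\|g\|_\mu .\tag{3}$$

## B Proofs from Section 3

### B.1 Leave-one-out quantities

Throughout this appendix the hypotheses of Theorem 1 hold. To avoid singular matrices in the analysis, we introduce a very small ridge parameter. Put

$$\lambda=e^{-1/(200\eta)},\qquad\omega=\sqrt d\,\lambda .$$

The condition on $n$ gives $\lambda\le(\delta/d)^{10}$, and also $\lambda\le200\eta$. Hence

$$n\ge1/\eta\ge2000,\qquad \omega\le d\lambda\le10^{-4}\delta,\qquad \omega\le\sqrt\eta/10.\tag{4}$$

Write $\varphi_t=\varphi(x_t)$ and

$$V=\frac1n\sum_t\varphi_t\varphi_t^\top,\qquad s=\frac1n\sum_t\varphi_t\zeta(x_t),\qquad e=(V+\lambda I)^{-1}s .$$

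Let $V_{-t}$ and $s_{-t}$ omit the $t$-th summand, keeping the normalization $1/n$. Define

$$R_t=(V_{-t}+\lambda I)^{-1},\qquad e_{-t}=R_ts_{-t},\qquad r_t=\zeta-\varphi^\top e_{-t},\qquad h_t=\frac{\varphi^\top R_t\varphi}{n+\varphi^\top R_t\varphi},$$

together with $\Gamma_t=\|R_t\|$ and the event $G_t=\{V_{-t}\succeq I/2\}$. Here $r_t$ and $h_t$ are random functions on $\mathcal X$. All these leave-one-out objects are independent of $x_t$, and their joint law does not depend on $t$.

We have $0\le h_t\le\min\{1,\Gamma_t\kappa/n\}$ and $\Gamma_t\le1/\lambda$, while $\Gamma_t\le2$ on $G_t$. Lemma 1, with $\nu=1-1/n$ and $R=\eta$, gives

$$\mathbb P(G_t^c)\le d\,e^{-0.08/\eta}=d\lambda^{16}.\tag{5}$$

A direct computation gives $(V+\lambda I)(e-e_{-t})=\varphi_tr_t(x_t)/n$. The Sherman–Morrison formula then yields

$$e-e_{-t}=w_t\,r_t(x_t),\qquad w_t=\frac{1-h_t(x_t)}{n}R_t\varphi_t,\qquad \varphi_t^\top w_t=h_t(x_t).\tag{6}$$

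Since $\int\varphi\zeta\,d\mu=0$, the vector $\vartheta s$ is a sum of independent centered vectors. Each has norm at most $\eta Z$, and their second moments sum to $\eta\rho^2$. Expanding the fourth power gives $[\vartheta s]_4^4\le3\eta^2\rho^4+\eta^3Z^2\rho^2$. Therefore

$$[\vartheta s]_2\le\sqrt\eta\,\rho,\qquad[\vartheta s]_4\le\sqrt d\,Z,\tag{7}$$

and the same bounds hold for $s_{-t}$.

For a deterministic level $A\ge0$, split $r_t=a_t+b_t$, where

$$a_t=\mathbf 1_{G_t}\max\{-A,\min\{A,r_t\}\}.$$

We measure the part above the level by the finite quantity

$$T(A)=\big[\,\Gamma_n\|b_n\|_\kappa\,\big]_2 .$$

**Lemma 3.** *For every $A\ge0$,*

$$T(A)\le2\big[\mathbf 1_{G_n}\|(|r_n|-A)_+\|_\kappa\big]_2+\omega Z .$$

*Moreover, $T(0)\le3\rho+\omega Z$.*

*Proof.* On $G_n$ we have $\Gamma_n\le2$ and $|b_n|=(|r_n|-A)_+$. On $G_n^c$ we have $b_n=r_n$, and (3) gives $\Gamma_n\|r_n\|_\kappa\le\lambda^{-2}(\rho+\vartheta\|s_{-n}\|)$. By Hölder's inequality, (5) and (7), the contribution of $G_n^c$ is at most

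$$2\sqrt d\,Z\lambda^{-2}(d\lambda^{16})^{1/4}=2d^{1/4}\lambda\,\omega Z\le\omega Z.$$

For the last claim, use $\|r_n\|_\kappa\le\rho+2\vartheta\|s_{-n}\|$ on $G_n$, and then (7). $\square$

### B.2 Bias and fluctuations

Let $\bar e=\mathbb Ee_{-n}$ and $\beta=\varphi^\top\bar e$. The next two lemmas split the bias and the fluctuation into a part controlled by $A$ and a part controlled by $T(A)$.

**Lemma 4.** *For every $A\ge0$, there is a deterministic decomposition $\beta=g+\varphi^\top v$ with*

$$\|g\|_\infty\le2\eta\Lambda_*A,\qquad\vartheta\|v\|\le\eta T(A)+3\omega Z .$$

*Proof.* By (6), $\zeta(x_t)-\varphi_t^\top e=(1-h_t(x_t))r_t(x_t)$. Thus

$$\lambda e=s-Ve=\frac1n\sum_t\varphi_t(1-h_t(x_t))r_t(x_t).$$

Take expectations. The pair $(h_t,r_t)$ is independent of $x_t$, and $\int\varphi r_t\,d\mu=-e_{-t}$. We obtain

$$\bar e=-\int\varphi\,\mathbb E[h_nr_n]\,d\mu-\lambda\,\mathbb Ee .$$

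Accordingly, set

$$g=-\Pi\,\mathbb E[h_na_n],\qquad v=-\int\varphi\,\mathbb E[h_nb_n]\,d\mu-\lambda\,\mathbb Ee.$$

Pointwise, $|h_na_n|\le2A\kappa/n$, so Definition 1 gives the bound on $g$.

Next, $\|h_nb_n\|_\mu\le(\vartheta/n)\Gamma_n\|b_n\|_\kappa$. By (3), the integral in $v$ contributes at most $\eta T(A)$ to $\vartheta\|v\|$.

Finally, $\|e\|\le2\|s\|$ on $G_n$ and $\|e\|\le\|s\|/\lambda$ always. By (5) and (7),

$$\vartheta\,\mathbb E\|e\|\le\big(2+\lambda^{-1}(d\lambda^{16})^{1/2}\big)\sqrt d\,Z\le3\sqrt d\,Z .$$

Multiplying by $\lambda$ gives the term $3\omega Z$. $\square$

**Lemma 5.** *Fix $A\ge0$. Each of the vectors $e-\bar e$ and $e_{-n}-\bar e$ can be written as $U+W$, where $[\vartheta W]_2\le2\sqrt\eta\,T(A)$ and, for every $x\in\mathcal X$ and $u\ge1$,*

$$\mathbb P\Big(|\varphi(x)^\top U|>A\big(3\sqrt{\eta u}+7\eta u\big)\Big)\le2e^{-u}.$$

*Proof.* Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_t$, and let $\Delta_t=\mathbb E_t-\mathbb E_{t-1}$. Put $D_t^a=w_ta_t(x_t)$ and $D_t^b=w_tb_t(x_t)$. Since $\Delta_te_{-t}=0$, identity (6) gives

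$$e-\mathbb Ee=\sum_t\Delta_t(D_t^a+D_t^b),\qquad \mathbb Ee-\bar e=\mathbb E(D_n^a+D_n^b).$$

For $e-\bar e$ we therefore take

$$U=\sum_t\Delta_tD_t^a+\mathbb ED_n^a,\qquad W=\sum_t\Delta_tD_t^b+\mathbb ED_n^b .$$

For $e_{-n}-\bar e$ we also subtract $D_n^a$ from $U$ and $D_n^b$ from $W$.

Integrating over $x_t$ first gives $[D_t^b]_2\le T(A)/n$. Martingale differences are orthogonal, and $\Delta_t$ is a contraction in $L^2$. In both cases, then, $[W]_2\le(n^{-1/2}+2/n)T(A)\le2T(A)/\sqrt n$.

Now fix $x$. Since $a_t$ vanishes outside $G_t$, we have $|\varphi(x)^\top D_t^a|\le2\eta A$. By orthonormality,

$$\mathbb E\big[(\varphi(x)^\top D_t^a)^2\,\big|\,(x_j)_{j\ne t}\big]\le\frac{A^2}{n^2}\mathbf 1_{G_t}\|R_t\varphi(x)\|^2\le\frac{4\eta A^2}{n}.$$

So the differences $\Delta_t\varphi(x)^\top D_t^a$ are bounded by $4\eta A$. By Jensen's inequality and the tower property, their conditional variances sum to at most $4\eta A^2$. Lemma 2 bounds their sum by $A(\sqrt{8\eta u}+\frac83\eta u)$ with probability at least $1-2e^{-u}$. The remaining terms of $\varphi(x)^\top U$ add at most $4\eta A$. $\square$

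The next lemma shows that, at a suitable level, the fluctuation can be absorbed without any factor $\Lambda$.

**Lemma 6.** *If $\beta=g+\varphi^\top v$ is a deterministic decomposition and $A\ge2(Z+\|g\|_\infty)$, then*

$$T(A)\le4\vartheta\|v\|+5\omega A .$$

*Proof.* Apply Lemma 5 to $e_{-n}-\bar e$ at level $A$. Then $r_n=\zeta-g-\varphi^\top(v+U+W)$, so

$$(|r_n|-A)_+\le(|\varphi^\top U|-A/2)_++|\varphi^\top(v+W)| .$$

For $y\ge0$ and $u=1/(100\eta)+y$, concavity of the square root gives $3\sqrt{\eta u}+7\eta u\le\frac12+22\eta y$. Hence, for every $x$,

$$\mathbb P\big(|\varphi(x)^\top U|-A/2>22\eta Ay\big)\le2\lambda^2e^{-y}.$$

Integrating this tail gives

$$\mathbb E\,(|\varphi(x)^\top U|-A/2)_+^2\le4\lambda^2(22\eta A)^2\le\lambda^2A^2.$$

Integrating against $\kappa\,d\mu$, which has mass $d$, gives $\big[\|(|\varphi^\top U|-A/2)_+\|_\kappa\big]_2\le\omega A$. Lemma 3 and (3) now yield

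$$T(A)\le2\big(\omega A+\vartheta\|v\|+2\sqrt\eta\,T(A)\big)+\omega Z .$$

Use $4\sqrt\eta\le1/2$ and $Z\le A/2$, and rearrange. $\square$

**Lemma 7.** *We have $\|\beta\|_\infty\le2B+4\omega Z$.*

*Proof.* Define $A_0=0$ and $A_{j+1}=2Z+4\eta\Lambda_*A_j$. Then $A_j=2Z\sum_{i=0}^{j-1}(4\eta\Lambda_*)^i$ is nondecreasing. The decomposition given by Lemma 4 at level $A_j$ satisfies the hypothesis of Lemma 6 at level $A_{j+1}$. Therefore

$$T(A_{j+1})\le4\eta T(A_j)+12\omega Z+5\omega A_{j+1}\le4\eta T(A_j)+11\omega A_{j+1}.$$

By induction, $T(A_j)\le(4\eta)^jT(0)+22\omega A_j$.

Insert this into Lemma 4 at level $A_j$, and use $T(0)\le3\rho+\omega Z$ and $22\omega\le2\Lambda_*$. For every $j\ge0$ we get

$$\begin{aligned}\|\beta\|_\infty&\le4\eta\Lambda_*A_j+(4\eta)^{j+1}\rho+4\omega Z\\&=2\sum_{m=1}^j(4\eta)^m\Lambda_*^mZ+(4\eta)^{j+1}\rho+4\omega Z .\end{aligned}$$

Take the least $j\ge0$ with $\Lambda_*^{j+1}Z>\rho$. The first two terms then sum to at most $2B$. If there is no such $j$, let $j\to\infty$. $\square$

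### B.3 Proof of Theorem 1

Let $A=2(Z+\|\beta\|_\infty)$. Lemma 6 with $g=\beta$ and $v=0$ gives $T(A)\le5\omega A$. Write $e-\bar e=U+W$ as in Lemma 5 at this level.

On $G_n$ we have $V\succeq I/2$. The OLS estimate is then unique, and

$$\hat f_n-\Pi f=\beta+\varphi^\top U+\varphi^\top\big(W+V^{-1}s-e\big)+\varphi^\top V^{-1}\frac1n\sum_t\varphi_t\xi_t .\tag{8}$$

By (4) and (5), $\mathbb P(G_n^c)\le\delta/4$. We bound the last three terms of (8) in turn.

*Second term.* By Lemma 5 and a union bound, it is at most $A(3\sqrt{\eta u}+7\eta u)$ on $\mathcal X_0$, except with probability $\delta/4$.

*Third term.* On $G_n$, the vector $V^{-1}s-e=\lambda V^{-1}(V+\lambda I)^{-1}s$ has norm at most $4\lambda\|s\|$. The third term is thus uniformly bounded by $Y=\vartheta\|W\|+4\lambda\vartheta\|s\|$. By Lemma 5 and (7),

$$[Y]_2\le10\omega\sqrt\eta\,A+4\omega\sqrt\eta\,Z\le12\omega\sqrt\eta\,A .$$

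Markov's inequality gives $\mathbb P(Y>\sqrt\eta A)\le144\omega^2\le\delta/4$.

*Fourth term.* Given inputs for which $G_n$ holds, its value at $x$ is sub-Gaussian with variance proxy $\sigma^2\varphi(x)^\top V^{-1}\varphi(x)/n\le2\sigma^2\eta$. So it is at most $2\sigma\sqrt{\eta u}$ on $\mathcal X_0$, except with probability $\delta/4$.

Altogether, with probability at least $1-\delta$,

$$\max_{\mathcal X_0}|\hat f_n-\Pi f|\le\|\beta\|_\infty+2(Z+\|\beta\|_\infty)\big(4\sqrt{\eta u}+7\eta u\big)+2\sigma\sqrt{\eta u}.\tag{9}$$

Lemma 7 and (4) give $\|\beta\|_\infty\le2B+\sqrt\eta Z$ and $2(Z+\|\beta\|_\infty)\le4(Z+B)$. Substituting these into (9) proves the theorem. $\square$

## C Proofs from Section 4

The auxiliary notation of Appendix B is not used here.

### C.1 The construction

Take a complete $q$-ary tree with leaves at height $0$ and root $o$ at height $m+1$. Its number of nodes $d$ lies in $[q^{m+1},2q^{m+1}]$. A parameter $\theta\in\mathbb R^d$ has one coordinate for each node. For an internal node $v$, let

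$$s_v=q^{-1/2}\sum_{i\text{ child of }v}\theta_i .$$

Put $p=8/\Theta^2$. The following table defines $\mathcal X$, $\mu$ and $\mathcal F=\{g_\theta:\theta\in\mathbb R^d\}$.

| Input | Present for | Mass | Value of $g_\theta$ |
|---|---|---|---|
| $x_v^0$ | every node $v$ | $p$ | $\theta_v$ |
| $x_v^+$ | internal $v$ | $p/8$ | $2(\theta_v+s_v)$ |
| $x_v^-$ | internal $v$ | $7p/8$ | $\frac2{\sqrt7}(\theta_v-s_v)$ |
| $x_\varnothing$ | once | the remainder | $0$ |

Since $2dp\le1/2$, the input $x_\varnothing$ has mass at least $1/2$. Also $|\mathcal X|\le3d+1\le\Theta^2$.

Let $f(x_v^0)=1$ for leaves $v$, let $f=0$ at all other inputs, and let $y_t=f(x_t)$. Then $\mathcal E_\infty(f)\le1$. If $g_\theta$ agrees with $f$ at every $x_v^0$, then $g_\theta(x_v^+)=2\sqrt q$ at height $1$. So $f\notin\mathcal F$ and $\mathcal E_\infty(f)>0$.

**Lemma 8.** *This problem has $\vartheta\le\Theta$ and $\Lambda\le18\sqrt q$.*

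*Proof.* The cross terms of $x_v^+$ and $x_v^-$ cancel, so

$$\|g_\theta\|_\mu^2=p\,\theta^\top H\theta,\qquad \theta^\top H\theta=\sum_v\theta_v^2+\sum_{v\text{ internal}}(\theta_v^2+s_v^2)\ge\|\theta\|^2 .$$

As $\|g_\theta\|_\infty\le2\sqrt2\,\|\theta\|$, we get $\vartheta^2\le8/p=\Theta^2$.

The matrix $H$ is block diagonal. The root has the block $2$. Each group of siblings has a block $jI+\mathbf 1\mathbf 1^\top/q$ with $j\in\{1,2\}$, whose inverse is

$$\frac1j\Big(I-\frac{\mathbf 1\mathbf 1^\top}{(j+1)q}\Big).$$

Hence every row of $H^{-1}$ has absolute sum at most $3/2$.

Let $\|g\|_\infty\le1$ and $\Pi g=g_\theta$. The normal equations give

$$\|H\theta\|_\infty\le1+(1+q^{-1/2})\frac{1+\sqrt7}{4}\le3.$$

Thus $\|\theta\|_\infty\le9/2$, and $\|g_\theta\|_\infty\le9(1+\sqrt q)\le18\sqrt q$. $\square$

### C.2 Proof of Theorem 3

**Independent counts.** The OLS estimate depends only on the numbers of observations at the inputs other than $x_\varnothing$. Under a law $\mathbb P'$, let the counts at all inputs be independent Poisson variables with means $n\mu(\{x\})$. The true law is $\mathbb P'$ conditioned on the total count being $n$.

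By Stirling's formula, this conditioning event has probability at least $c/\sqrt n$. The count at $x_\varnothing$ has mean at least $n/2$, so it takes any given value with probability at most $C/\sqrt n$. Hence there is an absolute constant $C_1\ge1$ such that

$$\mathbb P(E)\le C_1\mathbb P'(E)\tag{10}$$

for every event $E$ determined by the other counts.

Let $N=np$. Write $Nw_v^0$ for the count at $x_v^0$, and $Nw_v$ for the combined count at $x_v^+$ and $x_v^-$. Let $G$ be the event that all $w_v^0$ and $w_v$ lie in $[1/2,2]$. On $G$ the OLS estimate is unique. We have $N/8=n/\Theta^2\ge C\log\Theta$, so Poisson tail bounds give, for $C$ large enough,

$$\mathbb P'(G^c)\le4de^{-N/8}\le\frac1{20C_1}.$$

From now on we work under $\mathbb P'(\,\cdot\mid G)$. Because $G$ is a product event, different nodes have independent counts, and subtrees of equal height are identically distributed. Given $(w_v^0,w_v)$, the count at $x_v^+$ is binomial with parameters $Nw_v$ and $1/8$.

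**The loss at one node.** Let $\hat p_v$ be the count at $x_v^+$ divided by $Nw_v$, and set

$$z_v=\tfrac{32}7\big(\hat p_v-\tfrac18\big),\qquad S_v=1+\tfrac34z_v .$$

Then $-4/7\le z_v\le4$ and $|z_v|\le S_v\le4$. Moreover,

$$\mathbb E[z_v\mid w_v^0,w_v]=0,\qquad \mathbb E[z_v^2\mid w_v^0,w_v]=\frac{16}{7Nw_v}.\tag{11}$$

Divide the empirical squared loss by $N$. A leaf contributes $w_v^0(\theta_v-1)^2$. An internal node contributes

$$\begin{aligned}&w_v^0\theta_v^2+w_v\Big(4\hat p_v(\theta_v+s_v)^2+\tfrac47(1-\hat p_v)(\theta_v-s_v)^2\Big)\\&\qquad=w_v^0\theta_v^2+w_v\big(S_v(\theta_v^2+s_v^2)+2z_v\theta_vs_v\big).\end{aligned}$$

**Elimination along the tree.** Sum the contributions of the subtree rooted at $v$, and minimize over the coordinates strictly below $v$. We claim that, up to an additive constant, the result is

$$(\theta_v-Y_v)^2/\tau_v\qquad\text{with }1/\tau_v\in[1/2,10].$$

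At a leaf this holds with $Y_v=1$ and $1/\tau_v=w_v^0$. Suppose it holds at the children $i$ of $v$, and put

$$M_v=q^{-1/2}\sum_iY_i,\qquad\bar\tau_v=q^{-1}\sum_i\tau_i .$$

For a prescribed value of $s_v$, the minimum of $\sum_i(\theta_i-Y_i)^2/\tau_i$ is $(s_v-M_v)^2/\bar\tau_v$. Drop the index $v$, and let

$$a=w^0/w\in[1/4,4],\qquad b=1/(w\bar\tau)\in[1/4,20].$$

Up to a constant, what remains is

$$w\big((a+S)\theta^2+(b+S)s^2+2z\theta s-2bMs\big).$$

Eliminating $s$ leaves $\theta^2$ with the coefficient $w\big(a+S-z^2/(b+S)\big)$. This lies in $[w^0,w^0+wS]\subseteq[1/2,10]$, which proves the claim.

The joint minimizer $(\theta,s)=(Y_v,\hat s_v)$ is

$$Y_v=\chi_vM_v,\qquad\chi_v=-\frac{bz}{Q(z)},\qquad\hat s_v=\frac{b(a+S)}{Q(z)}M_v,\tag{12}$$

where $Q(z)=(a+S)(b+S)-z^2$. At the root, $(Y_o,\hat s_o)$ are the OLS values of $(\theta_o,s_o)$.

**The mean gain is positive.** Since $S=1+\frac34z$,

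$$Q(z)=Q(0)+zD(z),\qquad D(z)=\tfrac34(a+b+2)-\tfrac7{16}z .$$

On the stated ranges of $a$, $b$ and $z$, we have $1/16\le Q\le192$ and $1/8\le D\le20$. Furthermore,

$$\chi_v=-\frac{bz}{Q(0)}+\frac{b\,D(z)}{Q(0)Q(z)}\,z^2 .$$

Let $\mathcal H_v$ be generated by $w_v^0$, $w_v$ and all counts strictly below $v$. Then $a$, $b$ and $M_v$ are $\mathcal H_v$-measurable, and (11) also holds given $\mathcal H_v$. The linear term has conditional mean zero, and the coefficient of $z^2$ lies between two positive absolute constants. So there are absolute constants $0<c_2\le C_2$ with

$$\frac{c_2}N\le\mathbb E[\chi_v\mid\mathcal H_v]\le\frac{C_2}N,\qquad\mathbb E[\chi_v^2\mid\mathcal H_v]\le\frac{C_2}N.\tag{13}$$

**Propagation.** Put $\epsilon=\min\{c_2/(2C_2),(80C_1)^{-1/2}\}$. Let $\nu_k$ be the mean of $M_v$ at height $k$. We show by induction that, for $1\le k\le m+1$,

$$\nu_k\ge\sqrt q\Big(\frac{c_2\sqrt q}{2N}\Big)^{k-1},\qquad\operatorname{Var}(M_v)\le\epsilon^2\nu_k^2.\tag{14}$$

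At height $1$ we have $M_v=\sqrt q$, so (14) holds. Assume (14) for a node $v$ at height $k\le m$. Writing $M_v=\nu_k+(M_v-\nu_k)$ and using (13), we get

$$\mathbb EY_v\ge\frac{c_2-C_2\epsilon}{N}\nu_k\ge\frac{c_2}{2N}\nu_k,\qquad\mathbb EY_v^2\le\frac{2C_2}{N}\nu_k^2 .$$

The children of a node $v'$ at height $k+1$ supply $q$ independent copies of $Y_v$. Therefore

$$\nu_{k+1}=\sqrt q\,\mathbb EY_v\ge\frac{c_2\sqrt q}{2N}\nu_k,\qquad\operatorname{Var}(M_{v'})=\operatorname{Var}(Y_v)\le\frac{8C_2N}{c_2^2\,q}\nu_{k+1}^2 .$$

The hypothesis $n\le cq\Theta^2$ means $N/q\le8c$. For $c$ small enough, this closes the induction.

**The root.** By Chebyshev's inequality, $M_o\ge\nu_{m+1}/2$ except with probability $4\epsilon^2\le1/(20C_1)$. In that case (12) gives

$$\hat s_o\ge\frac{b}{b+S}M_o\ge\frac{M_o}{17}.$$

Since $f(x_o^\pm)=0$ and $\max\{|\theta+s|,|\theta-s|\}\ge|s|$,

$$\|\hat f_n-f\|_\infty\ge\frac2{\sqrt7}\hat s_o\ge\frac{\sqrt q}{17\sqrt7}\Big(\frac{c_2\sqrt q\,\Theta^2}{16\,n}\Big)^m .$$

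Including $G^c$, the failure probability under $\mathbb P'$ is at most $1/(10C_1)$. By (10), it is at most $1/10$ under the true law. $\square$

### C.3 Proof of Theorem 4

*(i)* Write $\mathcal A=\mathcal A(L,\Theta,n/8)$, and note that $\mathcal A\ge L$. By (1), $Z\le2L\mathcal E_\infty(f)$ and $\rho\le\Theta\mathcal E_\infty(f)$. Hence $Z\le2\mathcal A\,\mathcal E_\infty(f)$, and

$$B\le2\mathcal E_\infty(f)\sum_{m\ge1}2^{-m}(8\Theta^2/n)^m\min\{L^{m+1},\Theta\}\le2\mathcal A\,\mathcal E_\infty(f).$$

As $d\le|\mathcal X|$, for $C$ large enough Theorem 1 applies with $\mathcal X_0=\mathcal X$, and $\eta u\le1$. The triangle inequality gives the claim.

*(ii)* Let $c\le1$ be the constant of Theorem 3, and put $t=c\Theta^2/(100n)\le1/100$. Let $m$ be the smallest maximizer in the definition of $\mathcal A(L,\Theta,100n/c)$, and let $\ell=\min\{L,\Theta^{1/(m+1)}\}$. The maximum equals $\ell(t\ell)^m$.

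If $m=0$, then $\ell=L\ge26$. If $m\ge1$, the maximum exceeds $L\ge\ell$, so $\ell>1/t\ge100$. In both cases, $q=\lfloor\ell^2/324\rfloor$ satisfies

$$q\ge2,\qquad\sqrt q\ge\ell/26,\qquad18\sqrt q\le L,\qquad64q^{m+1}\le\Theta^2 .$$

When $m\ge1$, we also have $q\ge(26t)^{-2}\ge n/(c\Theta^2)$. So Theorem 3 applies. With probability at least $9/10$, the error is at least

$$\frac{c\ell}{26}\Big(\frac{c\ell\,\Theta^2}{26n}\Big)^m\ge\frac c{26}\,\ell(t\ell)^m\ge\frac c{26}\,\mathcal A(L,\Theta,100n/c)\,\mathcal E_\infty(f).$$

Since $\mathcal A$ is nonincreasing in $n$, the claim follows for $C$ large enough. $\square$

## D Proofs from Section 5

*Proof of Proposition 5.* Each map $\tau$ in the statement satisfies $\varphi\circ\tau=O\varphi$ for some matrix $O$. This matrix is orthogonal because $\tau$ preserves $\mu$. Hence $\kappa$ is constant, and $\vartheta^2=d$.

In the notation of Appendix B, define

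$$k(x,z)=\mathbb E\Big[\varphi(x)^\top\Big(\lambda I+\frac1n\varphi(z)\varphi(z)^\top+\frac1n\sum_{t=2}^{n-1}\varphi_t\varphi_t^\top\Big)^{-1}\varphi(z)\Big].$$

By exchangeability of the inputs,

$$\beta(x)=\frac{n-1}n\int k(x,z)\zeta(z)\,d\mu(z).$$

Replacing every $x_t$ by $\tau x_t$ does not change the law of the sample. As $O$ is orthogonal, this gives $k(\tau x,\tau z)=k(x,z)$. Choosing a map that exchanges $x$ and $z$ shows that $k$ is symmetric.

By its definition, $k$ belongs to $\mathcal F$ as a function of its first argument. By symmetry, the same holds for its second argument. Since $\zeta$ is orthogonal to $\mathcal F$, we conclude that $\beta=0$. The claim now follows from (9). $\square$

*Proof of Corollary 6.* A trigonometric polynomial $g$ of degree at most $d$ satisfies Bernstein's inequality $\|g'\|_\infty\le d\|g\|_\infty$. Let $\mathcal X_0$ consist of $7d$ equally spaced points of the circle. Every point is within $\pi/(7d)$ of this set, so $\|g\|_\infty\le2\max_{\mathcal X_0}|g|$. For an algebraic polynomial $g$, apply this to $g\circ\cos$ and take the cosines of the same points.

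Since $\hat f_n-\Pi f\in\mathcal F$, Theorem 1 controls its uniform norm at the cost of a factor $2$, with $u\le C\log(d/\delta)$. In the trigonometric case, Proposition 5 completes the proof.

In the algebraic case, an orthonormal basis is $\sqrt{2k+1}\,P_k$ for $0\le k<d$, where $P_k$ is the Legendre polynomial. As $|P_k|\le P_k(1)=1$, we have $\vartheta^2=d^2$. Theorem 7.3.3 of Szegő [1939] states that

$$(1-z^2)^{1/4}|P_k(z)|\le\sqrt{2/(\pi k)}\qquad(k\ge1,\ |z|\le1).$$

Therefore $\kappa(z)\le\min\{d^2,\,2d(1-z^2)^{-1/2}\}$. Using $1-z^2\ge1-|z|$,

$$\|\kappa\|_\mu^2\le\int_0^1\min\{d^4,\,4d^2/t\}\,dt\le d^2(1+8\log d).$$

For $\|g\|_\infty\le1$, (3) gives $\|\Pi(\kappa g)\|_\infty\le\vartheta\|\kappa\|_\mu$. Hence $\Lambda_*\le\sqrt{1+8\log d}$. Under the assumed sample size, $\eta\Lambda_*\le1/8$ and

$$B\le8\eta\Lambda_*Z\le CZ\sqrt{\eta\log(d/\delta)}.$$

Substituting this into Theorem 1 proves the claim. $\square$
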